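# The Reach of Adaptivity in SGD: Self-Tuning Step Sizes beyond Affine Variance, up to a Sharp Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how fast the gradient noise may grow before AdaGrad-Norm, run without tuning, stops converging on smooth non-convex objectives. Faw et al. (2022) proved a $\mathrm{poly}\log(T)/\sqrt T$ rate when the variance is at most quadratic in the gradient norm. We prove an $O(\log T/\sqrt T)$ rate, for every choice of the algorithm's parameters, when the variance is as large as the *fourth* power of the gradient norm. For any larger power, the algorithm can diverge on a one-dimensional quadratic, whatever its parameters. If the noise is controlled in $L^p$ for some $p\in[2,\infty]$, the threshold is $6-4/p$. Both facts follow from an integral test that also resolves logarithmic corrections. At the threshold, we find the exact exponent with which the height of the trajectory depends on the failure probability. In contrast, SGD with step sizes $\gamma/\sqrt t$ can diverge for every power above two.

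## 1 Introduction

Stochastic gradient descent (SGD) minimizes a function $F$ through the updates
$$w_{t+1}=w_t-\eta_t g_t,$$
where $g_t$ is an unbiased estimate of $\nabla F(w_t)$. For an $L$-smooth, non-convex $F$, the usual noise model is affine variance:
$$\mathbb E\|g-\nabla F(w)\|^2\le\sigma_0^2+\sigma_1^2\|\nabla F(w)\|^2.$$
With step sizes tuned to $L$ and $\sigma_1$, SGD drives the squared gradient norm to $O(1/\sqrt T)$ in $T$ steps [GL13, BCN18], which is optimal [ACD+23]. Faw et al. [FTC+22] showed that the tuning can be dropped at a polylogarithmic cost. They used the AdaGrad-Norm step sizes [WWB19], with arbitrary $\eta,b_0>0$:
$$\eta_t=\frac{\eta}{b_t},\qquad b_t^2=b_{t-1}^2+\|g_t\|^2.\tag{AG-Norm}$$

Affine variance, however, was inherited from the analysis of non-adaptive SGD, and natural gradient estimators violate it (Remark 1). We ask which noise condition AdaGrad-Norm itself needs. The basic test case is
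$$\big(\mathbb E\|g-\nabla F(w)\|^p\big)^{2/p}\le\sigma_0^2+\sigma_1^2\|\nabla F(w)\|^2+\sigma_2^2\|\nabla F(w)\|^q,\tag{1}$$
with $p\in[2,\infty]$ and $q\ge2$. Affine variance is the case $p=q=2$.

### 1.1 Contributions, Key Challenges and the Main Insights

We show that untuned AdaGrad-Norm converges on all problems satisfying (1) exactly when $q\le6-4/p$. In this whole range, including its endpoint, the leading term of our bound as $T\to\infty$ does not depend on $\sigma_1$, $\sigma_2$ or $q$.

| Reference | Method | Noise control | Growth | Rate at fixed confidence |
|---|---|---|---|---|
| [FTC+22] | AdaGrad-Norm | $p=2$ | $q=2$ | $\log^{13/4}T/\sqrt T$ |
| [WZMC23, JWW24] | AdaGrad-Norm | $p=2$ | $q=2$ | $\log T/\sqrt T$ |
| [AK23] | AdaGrad-Norm | bounded or sub-Gaussian | $q=2$ | $\mathrm{poly}\log T/\sqrt T$ |
| [HL24a] | Adam | sub-Gaussian | $q<4$ | $\mathrm{poly}\log T/\sqrt T$ |
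| This paper | AdaGrad-Norm | any $p\in[2,\infty]$ | $q\le6-4/p$ | $\log T/\sqrt T$ |
| This paper | AdaGrad-Norm | any $p\in[2,\infty]$ | $q>6-4/p$ | can diverge |

Our general theorem also lets the noise grow with the gap $F(w)-F^*$.

**Main Challenge 1: The bias can feed itself.** Normalization damps rare, large stochastic gradients. An unbiased oracle can therefore push the iterates uphill on most steps and balance its mean with rare spikes. When the noise grows faster than the gradient, the spikes can become rarer as the iterates climb. At the threshold, even $\mathbb E\|\nabla F(w_T)\|^2$ can tend to infinity, so the bounds on expected squared gradients used in [FTC+22, JWW24] are no longer true.

*Key Insight 1: Charge the climb for the spikes it avoids.* We build an exponential supermartingale that drops to zero at the first large spike. It bounds the probability of climbing to a given height while $b_t$ stays small.

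**Main Challenge 2: One spike must protect the whole future.** A spike reduces the step size, but the gap may continue to rise, and the noise rises with it.

*Key Insight 2: Each further doubling is expensive.* Once $b_t$ is large relative to the current height, doubling the gap from $Y$ to $2Y$ multiplies $b_t$ by $e^{\Omega(Y)}$ with high probability. This outpaces the growth of the noise, so the argument can be repeated at every later level.

**Related Work.** Under affine variance, Wang et al. [WZMC23] reduced the logarithmic factor of [FTC+22] to $\log T$ and obtained $O(1/T)$ when $\sigma_0=0$. Jin et al. [JWW24] proved the $\log T/\sqrt T$ rate in expectation. Attia and Koren [AK23] obtained polylogarithmic dependence on the failure probability $\delta$ for light-tailed affine noise. Hong and Lin [HL24b] allowed an additional term linear in the gap. For Adam, a $\delta^{-1/2}$ dependence under second-moment assumptions appears in [JLZ26, JCC+26].

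The closest result we know beyond quadratic growth is [HL24a], listed in the table. It needs sub-Gaussian tails, depends on the dimension, and gives no converse. Patel et al. [PZT22] study the asymptotic stability of non-adaptive SGD under general noise. The case $p<2$, which we do not treat, is studied in [Liu26, Jia26].

Several of our tools come from earlier work:

- The conversion of a bound on the gap into a rate follows [KLC22, AK23].
- Telescoping the bias against $1/b_{t-1}-1/b_t$ is from [WZMC23].
- Stopping times were used for AdaGrad-Norm in [FRCS23, JWW24].
- Weighting increments by a function of the running maximum goes back to Azéma and Yor [AY79].
- The self-normalized supermartingale in Appendix E is that of [BT08].
- Oracles that usually point the wrong way appear in the counterexamples of [RKK18, FRCS23].

## 2 Preliminaries

Let $F:\mathbb R^d\to\mathbb R$ have $F^*=\inf F>-\infty$, and let $w_1$ be deterministic. Write
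$$\Delta_t=F(w_t)-F^*,\qquad\nabla_t=\nabla F(w_t),\qquad r_t=\|\nabla_t\|,\qquad\xi_t=g_t-\nabla_t.$$
Let $\mathcal F_t$ be generated by $g_1,\dots,g_t$, and let $\mathbb E_{t-1}$ denote expectation given $\mathcal F_{t-1}$.

**Assumption 1 (Smoothness).** $\nabla F$ is $L$-Lipschitz.

**Assumption 2 (Unbiased gradients).** $\mathbb E_{t-1}g_t=\nabla_t$.

**Assumption 3 (Level-dependent noise).** For some $p\in[2,\infty]$ and nondecreasing functions $\sigma_0,\sigma_1:[0,\infty)\to[0,\infty)$,
$$\big(\mathbb E_{t-1}\|\xi_t\|^p\big)^{2/p}\le\sigma_0(\Delta_t)^2+\sigma_1(\Delta_t)^2\,r_t^2.$$
For $p=\infty$, this means that $\|\xi_t\|^2$ obeys the bound almost surely.

Smoothness gives $r_t^2\le2L\Delta_t$. Hence (1) implies Assumption 3 with constant $\sigma_0$ and $\sigma_1(x)^2=\sigma_1^2+\sigma_2^2(2Lx)^{q/2-1}$.

Let $m=p/(p-1)\in[1,2]$, with $m=1$ for $p=\infty$. Define
$$V(x)=\sigma_0(x)^2+2Lx\,\sigma_1(x)^2,\qquad H(x)=\bigg(1+\sqrt{\frac{V(x)}{2Lx}}\bigg)^{m}.$$
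Roughly, $H(x)$ is the number of consecutive steps for which an oracle can point uphill at height $x$.

**Assumption 4 (Integral test).** There are $x_0>0$ and a positive nondecreasing function $\omega$, with $\omega(x)=x^{o(1)}$, such that $H(x)\le x\,\omega(x)$ for $x\ge x_0$ and
$$I(x):=\int_{x_0}^x\frac{du}{u\,\omega(u)}\longrightarrow\infty\quad\text{as }x\to\infty.$$

**Remark 1 (Motivation for faster growth).** Let $f$ be smooth and bounded below, and let $F(w)=\mathbb Ef(w+u)$ with $u$ standard Gaussian. The one-point, or score-function, estimator $g=f(w+u)\,u$ is unbiased for $\nabla F(w)$. Already for $f(w)=\|w\|^2/2$, its variance grows as $\|\nabla F(w)\|^4$, outside all the earlier ranges in the table. In general, smoothness gives $|f(w+u)|\le C(1+F(w)-F^*+\|u\|^2)$. Thus $V(x)=O(1+x^2)$ for each finite $p$, and Assumption 4 holds with constant $\omega$.

**Normalization.** The theorems are stated for general $L$ and $\eta$. The lemmas and Appendices A–E take $L=\eta=1$. To reduce to this case, replace $F$ by $F(\eta\,\cdot)/(L\eta^2)$, divide $w_t$ by $\eta$, and divide $g_t$ and $b_t$ by $L\eta$. The functions $H$, $\omega$ and $I$ become $H(L\eta^2\cdot)$, $L\eta^2\omega(L\eta^2\cdot)$ and $I(L\eta^2\cdot)/(L\eta^2)$.

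In these units, put $Z_t=-\langle\nabla_t,g_t\rangle/b_t$ and $U_t=\|g_t\|^2/b_t^2=1-b_{t-1}^2/b_t^2$. Smoothness, Cauchy–Schwarz and $1-z\le-\log z$ give
$$\Delta_{t+1}\le\Delta_t+Z_t+\tfrac12U_t,\qquad|Z_t|\le r_t\sqrt{U_t},\qquad r_t^2\le2\Delta_t,\qquad U_t\le2\log\frac{b_t}{b_{t-1}}.\tag{2}$$
We also use Ville's inequality: a nonnegative supermartingale started at $1$ ever reaches $e^z$ with probability at most $e^{-z}$.

The next lemma allows us to treat all values of $p$ together.

**Lemma 2 (Effective variance).** Let $y>0$ and $W$ be $\mathcal F_{t-1}$-measurable, with $\Delta_t\le y$ and $W\ge2yH(y)$. For every random variable $\phi\in[0,1]$,
$$r_t\,\mathbb E_{t-1}[\|g_t\|\phi]\le\max\Big\{r_t\sqrt{W\,\mathbb E_{t-1}\phi},\ W\,\mathbb E_{t-1}\phi\Big\},\qquad r_t^2\,\mathbb E_{t-1}\|g_t\|^2\le W^2.$$

## 3 Motivating the Proof

This section is informal, and no proof relies on it.

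**Where the threshold comes from.** Let $F(w)=Lw^2/2$. Consider an oracle that returns $-\nabla F(w)$, except for a spike of probability $\pi$ that restores the mean. At height $x$, Assumption 3 permits $\pi\asymp1/H(x)$. Until the first spike, AdaGrad-Norm climbs linearly, with $\Delta_t\sim4L\eta^2t$. It therefore climbs forever with positive probability if $\sum_t1/H(t)<\infty$. Under (1), $H(x)\asymp x^{m(q-2)/4}$, and this sum is finite exactly when $q>6-4/p$. Our task is to show that no other objective or oracle does more damage.

**Why the usual bias bound stops short.** The decorrelated step sizes of [WWB19, FTC+22] bound the bias at step $t$ by the noise magnitude times $\mathbb E_{t-1}U_t$. For the largest gap $x$, this suggests an inequality of the form
$$x\lesssim\Delta_1+\big(1+\sqrt{V(x)}\big)\log T.$$
It says nothing when $q\ge4$, and its solution has a power of $\log T$ that blows up as $q\uparrow4$. We instead separate an initial climb, whose height does not depend on $T$, from a stable phase in which the gap grows only logarithmically.

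## 4 Main Results

**Theorem 3 (Convergence).** Let Assumptions 1–4 hold, and run (AG-Norm) with any $\eta,b_0>0$. For each $\delta\in(0,1)$ there is a number $R(\delta)$, independent of $T$ and $d$, with the following property. For any $T\ge1$, put
$$X=\max\{R(\delta),\,8L\eta^2\log T\},\qquad k=(4/\delta)^{1/p}.$$
With probability at least $1-\delta$, we have $\max_{t\le T}\Delta_t\le X$ and
$$\frac1T\sum_{t=1}^T\|\nabla F(w_t)\|^2\le\frac{6k\,\sigma_0(X)\,X}{\eta\sqrt T}+\frac{4b_0X}{\eta T}+\frac{18k^2\big(1+\sigma_1(X)^2\big)X^2}{\eta^2T}.\tag{3}$$
If $\sigma_0\equiv0$, the same holds with $X=R(\delta)$. The following choices of $R(\delta)$ are valid.

**(a)** For any $\varepsilon>0$,
$$R(\delta)=I^{-1}\big((4+\varepsilon)L\eta^2\log(1/\delta)+C\big),$$
where $C$ depends only on $\varepsilon,\omega,x_0,L,\eta,b_0,\Delta_1$.

**(b)** If $H(x)\le S\,(x/(L\eta^2))^\alpha$ for $x\ge x_0$, with $S\ge1$ and $\alpha\in[0,1)$, then
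$$R(\delta)=8\max\Big\{\Delta_1,\ x_0,\ C_\alpha L\eta^2(S\Lambda^2)^{\frac1{1-\alpha}}\Big\},\qquad\Lambda=\log\Big(\frac{eS}{\delta}\Big(\frac{b_0}{L\eta}+\frac{L\eta}{b_0}\Big)\Big),$$
where $C_\alpha$ depends only on $\alpha$.

In addition, the left side of (3) is almost surely $O(\mathrm{poly}\log(T)/\sqrt T)$.

In the setting of [FTC+22], part (b) applies with $\alpha=0$, $x_0=L\eta^2+\eta\sigma_0$ and $S=2+2\sigma_1^2+\sigma_0/(L\eta)$. Up to problem constants, (3) then reads
$$\frac{\sigma_0\,(\log T+\log^2(2/\delta))}{\sqrt{\delta T}}+\frac{\log^2T+\log^4(2/\delta)}{\delta T}.$$
This contains their rate $\log^{13/4}T/\sqrt{\delta^3T}$ and their small-noise rate. The main gain, though, is the range of noise covered, and the next theorem shows that this range is sharp.

**Theorem 4 (Converse).** Fix $p$, $\sigma_0(\cdot)$ and $\sigma_1(\cdot)$, and let $F(w)=Lw^2/2$ on $\mathbb R$. In each case below, there are a starting point and an oracle satisfying Assumptions 2 and 3 with the stated property. The oracle's law depends only on the query point.

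**(a)** Suppose $H$ is eventually nondecreasing and $\int^\infty dx/H(x)<\infty$. Then for all $\eta,b_0>0$, with positive probability, $|\nabla F(w_t)|$ increases monotonically to infinity under (AG-Norm).

**(b)** Suppose $H(x)/x\to A\in(0,\infty)$, and let $\varepsilon>0$ be given. Then for all $\eta,b_0>0$ and all large $T$,
$$\Pr[\Delta_T\ge3L\eta^2T]\ge T^{-(1+\varepsilon)/(4AL\eta^2)}.$$

**(c)** Suppose $H(x)\ge x^\alpha$ for some $\alpha>0$ and all large $x$. Then SGD with deterministic step sizes $\eta_t\ge\gamma t^{-s}$, where $\gamma>0$ and $s\in[0,1)$, diverges with positive probability.

Suppose $H(x)/x$ is eventually monotone and regularly varying. Then the two theorems say that *convergence is guaranteed if and only if $\int^\infty dx/H(x)=\infty$*. Indeed, if the integral diverges, $H(x)/x$ is either bounded or nondecreasing and slowly varying, so Assumption 4 holds. For example, variance $\|\nabla F\|^4\log(e+\|\nabla F\|)$ is tolerated, while $\|\nabla F\|^4\log^{1.01}(e+\|\nabla F\|)$ is not.

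The constant $4$ in Theorem 3(a) is also exact. When $H(x)/x\to A$, that theorem gives $R(\delta)=\delta^{-4AL\eta^2-o(1)}$. Theorem 4(b), with $\delta$ equal to half its right side, rules out any smaller exponent in the bound on the gap. It also shows that $\mathbb E\|\nabla F(w_T)\|^2$ can tend to infinity when $4AL\eta^2>1$, although the average squared gradient tends to zero almost surely.

Substituting $H(x)\asymp x^{m(q-2)/4}$ gives the result announced in the introduction.

**Corollary 5 (Power growth).** Consider noise satisfying (1) with $\sigma_2>0$. If $q\le6-4/p$, then for all $\eta,b_0>0$ and fixed $\delta$, with probability at least $1-\delta$,
$$\frac1T\sum_{t=1}^T\|\nabla F(w_t)\|^2\le48\Big(\frac4\delta\Big)^{1/p}\frac{\sigma_0L\eta\log T}{\sqrt T}+O\Big(\frac{\log^{1+q/2}T}{T}\Big).$$
The bound is $O(1/T)$ if $\sigma_0=0$. If $q>6-4/p$, there is a single instance on which (AG-Norm) diverges with positive probability for every $\eta,b_0>0$.

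Sub-Gaussian noise has all finite moments, so for it every $q<6$ is covered. We now describe the steps behind Theorem 3. The appendices contain the proofs.

### 4.1 Bounding the Climb via a Killed Supermartingale

**Key Idea: Either a spike is likely, or truncation is harmless.** Call a stochastic gradient a spike if its norm exceeds $B$. If spikes are likely, the chance of meeting one pays for any uphill progress. If they are unlikely, removing them leaves the mean pointing the right way.

**Lemma 6.** Let $\varepsilon\in(0,1)$. Let $y,a,\theta,B>0$ be $\mathcal F_{t-1}$-measurable, with $\Delta_t\le y$ and
$$B\ge\sqrt{2y},\qquad a^2yH(y)\le2(1-\varepsilon)^2\theta,\qquad a^2B\sqrt{2y}\le\frac{\varepsilon}{36}\min\{\theta,1\}^2.\tag{4}$$
Then $\mathbb E_{t-1}\big[e^{aZ_t-\theta U_t}\mathbf 1\{\|g_t\|\le B\}\big]\le1$.

We let the parameters depend on the running maximum. Fix $K\ge\max\{64,\Delta_1\}$ and a barrier $B(y)=\kappa y^\beta$, where $\kappa\ge1$ and $0<\beta\le3/2$. Define
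$$y_t=\max\{K,\Delta_1,\dots,\Delta_t\},\qquad\tau=\inf\{t\ge1:b_t>B(y_t)\}.$$
Let $\mathcal A(R)$ be the event that $\Delta_t>R$ for some finite $t\le\tau$.

**Lemma 7.** Let $a(\cdot)$ and $\theta(\cdot)$ be positive and nonincreasing. Suppose that, together with $B(\cdot)$, they satisfy (4) at every $y\ge K$. Put $\bar\theta=\theta+a/2$. For all $R\ge K$,
$$\log\Pr[\mathcal A(R)]\le2\bar\theta(K)\log_+\frac{B(K)}{b_0}-\int_K^R\Big(a(y)-\frac{2\beta\,\bar\theta(y)}{y}\Big)dy.$$

### 4.2 Keeping the Gap Logarithmic via Level Crossings

**Key Idea: A large $b_t$ limits all future bias.** Let $\rho(Y)=\inf\{t:\Delta_t>Y\}$. Define the event of a *cheap crossing* from $Y$ to $2Y$ by
$$\mathcal B(Y,B)=\big\{\rho(2Y)<\infty,\ \ b_{\rho(Y)-1}\ge B,\ \ b_{\rho(2Y)-1}\le e^{Y/2}\,b_{\rho(Y)-1}\big\}.$$

**Lemma 8.** Let $Y\ge\max\{64,\Delta_1\}$. Suppose the positive numbers $W,B,a$ satisfy
$$W\ge4YH(2Y),\qquad a\le\frac1{2\sqrt Y},\qquad8aW+32a^3W^2\le B.\tag{5}$$
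Then $\Pr[\mathcal B(Y,B)]\le2e^{-aY/4}$.

Combining Lemma 7 with Lemma 8 at the levels $K,2K,4K,\dots$ controls the entire trajectory. Define
$$\mathcal E(R)=\big\{\Delta_t\le\max\{R,\,8\log b_{t-1}\}\text{ for all }t\ge1\big\}.$$

**Lemma 9 (Stability).** For either choice of $R(\delta)$ in Theorem 3, $\Pr[\mathcal E(R(\delta))]\ge1-\delta/2$. Moreover, every $X\ge R(\delta)$ satisfies
$$X\ge\max\{64,\Delta_1\},\qquad X\ge16\log\frac{84\,(b_0+X+V(X))}{\delta}.\tag{6}$$

### 4.3 Wrapping up

Below height $X$, the noise is affine with constants $\sigma_0(X)$ and $\sigma_1(X)$. This bounds the sum of squared gradients and also $b_t$. On $\mathcal E(X)$, the bound on $b_t$ in turn keeps the iterates below height $X$.

**Lemma 10.** Let $X$ satisfy (6), and suppose that $X\ge8\log T$ or $\sigma_0\equiv0$. With $k=(4/\delta)^{1/p}$, put
$$\Gamma=4b_0X+6k\,\sigma_0(X)X\sqrt T+18k^2\big(1+\sigma_1(X)^2\big)X^2.$$
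There is an event $\mathcal G$ of probability at least $1-\delta/2$ such that, on $\mathcal G\cap\mathcal E(X)$, we have $\max_{t\le T}\Delta_t\le X$ and $\sum_{t\le T}r_t^2\le\Gamma$.

Theorem 3 follows from Lemmas 9 and 10, as shown in Appendix E.

## 5 Conclusion

Untuned AdaGrad-Norm keeps its $\log T/\sqrt T$ rate up to quartic variance growth, and up to exponent $6-4/p$ under $L^p$ control of the noise. Beyond that point, no choice of its parameters ensures convergence. We have shown that the growth threshold and the critical exponent of $R(\delta)$ are sharp. We make no optimality claim for the remaining factors in (3). The corresponding thresholds for coordinate-wise AdaGrad and Adam are natural next questions.

## Appendix A: Preliminaries

In one-step arguments we condition on $\mathcal F_{t-1}$, drop the index $t$, and write $b=b_{t-1}$.

**Proof of Lemma 2.** Both claims are trivial if $r=0$. Otherwise, since $r\le\sqrt{2y}$ and $1-2/m\le0$,
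$$\|g\|_{L^p}\le\sqrt{2y}+\sqrt{V(y)}=\sqrt{2y}\,H(y)^{1/m}\le(\sqrt{2y})^{1-2/m}W^{1/m}\le r\,(W/r^2)^{1/m}.$$
By Hölder's inequality and $\phi^m\le\phi$,
$$r\,\mathbb E[\|g\|\phi]\le r^2\,(W\,\mathbb E\phi/r^2)^{1/m}.$$
The first claim follows from $c^{1/m}\le\max\{\sqrt c,c\}$ for $c\ge0$. For the second, $W\ge r^2$ gives $r\|g\|_{L^2}\le r^2(W/r^2)^{1/m}\le W$. ∎

## Appendix B: Bounding the Climb

**Proof of Lemma 6.** Put $J=\mathbf 1\{\|g\|\le B\}$, $\pi=1-\mathbb EJ$ and $h=a^2r^2/(4\theta)$.

*Case 1: $\pi\ge h$.* By (2), $aZ-\theta U\le ar\sqrt U-\theta U\le h$. The expectation is therefore at most $e^h(1-\pi)\le e^{h-\pi}\le1$.

*Case 2: $\pi<h$.* Here $r>0$. With $W=2yH(y)$, the second condition in (4) gives $W\pi\le(1-\varepsilon)^2r^2$. Lemma 2 then yields $r\,\mathbb E[\|g\|(1-J)]\le(1-\varepsilon)r^2$. By unbiasedness,
$$\mathbb E[\langle\nabla,g\rangle J]\ge\varepsilon r^2.$$
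Let $u=\mathbb E[UJ]$. Since $bZ=-\langle\nabla,g\rangle\sqrt{1-U}\le-\langle\nabla,g\rangle+r\|g\|U$, we have
$$b\,\mathbb E[ZJ]\le-\varepsilon r^2+rBu.$$
Thus either $\mathbb E[ZJ]\le0$ or $r<Bu/\varepsilon$. In the second case, $\mathbb E[ZJ]\le r\sqrt u\le u\sqrt{rB/\varepsilon}$. In both cases,
$$a\,\mathbb E[ZJ]\le\zeta u,\qquad\text{where }\zeta:=a\sqrt{rB/\varepsilon}.$$
By (4), $ar\le\zeta\le\min\{\theta,1\}/6$. In particular, $|aZ|\le1$.

We now use $e^z\le1+z+z^2$ for $z\le1$, and $1-e^{-\theta U}\ge(1-e^{-1})\min\{\theta,1\}U$. Since $e^{-1}(1-e^{-1})>1/5$,
$$e^{aZ-\theta U}=e^{aZ}-e^{aZ}(1-e^{-\theta U})\le1+aZ+\zeta^2U-\tfrac15\min\{\theta,1\}U.$$
Multiplying by $J$ and taking expectations gives at most $1+u\big(\zeta+\zeta^2-\frac15\min\{\theta,1\}\big)$. This is at most $1$, because $\zeta+\zeta^2\le\frac7{36}\min\{\theta,1\}$. ∎

**Proof of Lemma 7.** The variable $y_t$ is $\mathcal F_{t-1}$-measurable. By Lemma 6,
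$$M_n=\prod_{t\le n}e^{a(y_t)Z_t-\theta(y_t)U_t}\,\mathbf 1\{\|g_t\|\le B(y_t)\}$$
is a nonnegative supermartingale with $M_0=1$.

On $\mathcal A(R)$, let $n+1$ be the first time at which the gap exceeds $R$. Then $1\le n<\tau$, so $\|g_t\|\le b_t\le B(y_t)$ for all $t\le n$. By (2),
$$\log M_n\ge\sum_{t\le n}a(y_t)(\Delta_{t+1}-\Delta_t)-\sum_{t\le n}\bar\theta(y_t)U_t.$$

For the first sum, let $D_t=y_t-\Delta_t\ge0$. If $y_{t+1}\ne y_t$, then $D_{t+1}=0$. Hence $a(y_t)D_{t+1}=a(y_{t+1})D_{t+1}$ for every $t$, and the terms involving $D$ telescope. Since $y_1=K$ and $D_{n+1}=0$,
$$\sum_{t\le n}a(y_t)(\Delta_{t+1}-\Delta_t)=\sum_{t\le n}a(y_t)(y_{t+1}-y_t)+a(K)D_1\ge\int_K^Ra(y)\,dy.$$
The last step uses that $a$ is nonincreasing and $y_{n+1}>R$.

For the second sum, put $\ell_0=0$ and $\ell_t=2\log_+(B(K)/b_0)+2\beta\log(y_t/K)$ for $t\ge1$. By (2), $\sum_{s\le t}U_s\le2\log(b_t/b_0)\le\ell_t$ for all $t\le n$. The weights $\bar\theta(y_t)$ are positive and nonincreasing in $t$. Summation by parts and $y_n\le R$ give
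$$\sum_{t\le n}\bar\theta(y_t)U_t\le\sum_{t\le n}\bar\theta(y_t)(\ell_t-\ell_{t-1})\le\bar\theta(K)\,\ell_1+2\beta\int_K^R\frac{\bar\theta(y)}y\,dy.$$
Ville's inequality completes the proof. ∎

## Appendix C: Cheap Crossings Are Rare

**Proof of Lemma 8.** Call $t$ *active* if $\rho(Y)\le t<\rho(2Y)$ and $b_{t-1}\ge B$. This event belongs to $\mathcal F_{t-1}$. At an active time, $\Delta_t\le2Y$, so Lemma 2 applies with $y=2Y$.

Let $\phi=1-b/b_t$, $\bar\phi=\mathbb E\phi$ and $u=\mathbb EU$. Then $u\le2\bar\phi$, and Lemma 2 gives $r^2u\le W^2/b^2$. It also gives
$$b\,\mathbb EZ=-r^2+\mathbb E[\langle\nabla,g\rangle\phi]\le-\tfrac12r^2+W\bar\phi.$$
By the arithmetic-geometric mean inequality,
$$2a\,\mathbb EZ^2\le2ar^2u\le\frac{r^2}{2b}+2a^2b\,r^2u^2\le\frac{r^2}{2b}+\frac{4a^2W^2\bar\phi}{b}.$$
Define $P_t=(2W+8a^2W^2)(1/b_{t-1}-1/b_t)$. The last two displays show that $\mathbb E[Z+2aZ^2]\le\frac12\mathbb EP$. By telescoping and (5),
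$$a\sum_{t\text{ active}}P_t\le\frac{2aW+8a^3W^2}{B}\le\frac14.\tag{7}$$
In particular, $2a\,\mathbb EP^2\le\frac12\mathbb EP$. Since $a(Z-P)\le ar\le1$,
$$\mathbb E\,e^{a(Z-P)}\le1+a\,\mathbb E\big[Z-P+2aZ^2+2aP^2\big]\le1.$$
Hence $\exp\big(a\sum_{t\le n,\ t\text{ active}}(Z_t-P_t)\big)$ is a nonnegative supermartingale.

On $\mathcal B(Y,B)$, the active times are exactly $\rho(Y),\dots,\rho(2Y)-1$. By (2), the sum of $U_t$ over these times is at most $Y$. Also $\rho(Y)\ge2$, so (2) gives $\Delta_{\rho(Y)}\le Y+\sqrt{2Y}+\frac12\le\frac54Y$. Summing the descent inequality,
$$\sum_{t\text{ active}}Z_t\ge2Y-\tfrac54Y-\tfrac12Y=\tfrac14Y.$$
By (7), the supermartingale reaches $e^{aY/4-1/4}$. Ville's inequality gives the claim. ∎

## Appendix D: Stability of the Whole Trajectory

**Proof of Lemma 9.** Put $Y_j=2^jK$, $\rho_j=\rho(Y_j)$ and $\mathcal B_j=\mathcal B\big(Y_j,B(Y_j/2)\big)$ for $j\ge0$.

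**Step 1: Joining the two phases.** We claim that, for all $R\ge K$,
$$\mathcal E(4R)^c\subseteq\mathcal A(R)\cup\bigcup_{j\ge0}\mathcal B_j.\tag{8}$$
Suppose none of the events on the right occurs. If $\tau=\infty$, every gap is at most $R$, and we are done. Otherwise $y_\tau\le R$. Let $j$ be the least index with $Y_j\ge y_\tau$. Then $Y_j<2y_\tau$ and $\rho_j>\tau$. If $\rho_j$ is finite, it follows that
$$b_{\rho_j-1}\ge b_\tau>B(y_\tau)\ge B(Y_j/2).$$

Now let $i\ge j$, and suppose that $\rho_{i+1}<\infty$ and $b_{\rho_i-1}\ge B(Y_i/2)$. Since $\mathcal B_i$ fails,
$$b_{\rho_{i+1}-1}>e^{Y_i/2}B(Y_i/2)\ge\max\{e^{Y_i/2},\,B(Y_{i+1}/2)\}.$$
By induction, this bound holds for every $i\ge j$ with $\rho_{i+1}<\infty$.

If $\Delta_t>4R$, then $\Delta_t>Y_{j+1}$. Choose $i\ge j$ with $Y_{i+1}<\Delta_t\le Y_{i+2}$. Then $t\ge\rho_{i+1}$, so $8\log b_{t-1}\ge4Y_i\ge\Delta_t$. This proves (8).

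**Step 2: Choice (a).** Fix $\varepsilon\in(0,1/10]$. In this step, the constants $C_i$ and the word "large" depend only on $\varepsilon,\omega,x_0,b_0,\Delta_1$. Take
$$B(y)=y^{1+\varepsilon},\qquad a(y)=\frac{1-\varepsilon}{2y\,\omega(y)},\qquad\theta(y)=\frac1{8\,\omega(y)}.$$
The first two conditions in (4) hold for $y\ge\max\{2,x_0\}$. The third holds for large $y$, because
$$a^2B\sqrt{2y}\le\frac{y^{\varepsilon-1/2}}{\omega(y)^2},\qquad\min\{\theta,1\}\ge\frac{\min\{1/8,\omega(x_0)\}}{\omega(y)}.$$
For large $y$ we also have $\bar\theta\le(1+\varepsilon)\theta$, and so
$$a(y)-\frac{2(1+\varepsilon)\bar\theta(y)}{y}\ge\frac{2(1-\varepsilon)-(1+\varepsilon)^2}{4y\,\omega(y)}\ge\frac{1-5\varepsilon}{4y\,\omega(y)}.$$

In Lemma 8, use $W=8Y^2\omega(2Y)$, $B=(Y/2)^{1+\varepsilon}$ and $a=Y^{-1+\varepsilon/4}$. Since $\omega(Y)=Y^{o(1)}$, we have $8aW+32a^3W^2=Y^{1+3\varepsilon/4+o(1)}$. Thus (5) holds for large $Y$.

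Set $K=C_1\log^{4/\varepsilon}(2/\delta)$. For large $C_1$, all the preceding conditions hold from level $K$ onward, and
$$\sum_{j\ge0}\Pr[\mathcal B_j]\le\sum_{j\ge0}2\exp\big(-\tfrac14(2^jK)^{\varepsilon/4}\big)\le\frac\delta4.$$

Monotonicity of $\omega$ gives
$$I(x')-I(x)\le\frac{\log(x'/x)}{\omega(x_0)}\qquad(x'\ge x\ge x_0).\tag{9}$$
For $R\ge4K$, Lemma 7 and (9) yield
$$\log\Pr[\mathcal A(R/4)]\le C_2\log K-\frac{1-5\varepsilon}4I(R)\le C_3+\varepsilon\log\frac1\delta-\frac{1-5\varepsilon}4I(R).$$
Define $R$ by $I(R)=\frac{4(1+\varepsilon)}{1-5\varepsilon}\log(1/\delta)+C_4$. By (9),
$$R\ge x_0\,e^{\omega(x_0)C_4}\,\delta^{-4\omega(x_0)}.$$
For large $C_4$, this ensures $R\ge4K$ for all $\delta$, and then $\Pr[\mathcal A(R/4)]\le\delta/4$. By (8), $\Pr[\mathcal E(R)]\ge1-\delta/2$.

Finally, $V(X)\le2XH(X)^2\le X^4$ for large $X$. Hence (6) holds for all $X\ge C_5\log(2/\delta)$, and so for all $X\ge R$ after enlarging $C_4$. Since $4(1+\varepsilon)/(1-5\varepsilon)\to4$ as $\varepsilon\to0$, renaming $\varepsilon$ gives choice (a).

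**Step 3: Choice (b).** Let $K\ge\max\{64,\Delta_1,x_0\}$ and $\psi(y)=\sqrt{y^{1-\alpha}/S}$. Take
$$\varepsilon=\tfrac12,\qquad\theta\equiv1,\qquad a(y)=\frac1{16\sqrt{Sy^{1+\alpha}}},\qquad B(y)=2Sy^{1/2+\alpha}.$$
Then $B\ge\sqrt{2y}$, $a^2yH(y)\le1/256$ and $a^2B\sqrt{2y}=\sqrt2/128\le1/72$. Thus (4) holds. Since $\bar\theta\le2$, Lemma 7 gives
$$\log\Pr[\mathcal A(2K)]\le4\log_+\frac{2SK^{3/2}}{b_0}+6\log2-\frac{\psi(K)}{32}.$$

In Lemma 8, use $W=8SY^{1+\alpha}$ and $a=1/(64\sqrt W)$. We have $B(Y/2)\ge W/(16\sqrt Y)\ge\sqrt W/6$, so (5) holds. Therefore $\Pr[\mathcal B_j]\le2e^{-\psi(Y_j)/1024}$. If $\psi(K)\ge1$, the sum over $j$ is at most $C'_\alpha e^{-\psi(K)/1024}$.

Note that $\log K=(2\log\psi(K)+\log S)/(1-\alpha)$. Both $\Pr[\mathcal A(2K)]$ and $\sum_j\Pr[\mathcal B_j]$ are therefore at most $\delta/4$ whenever $\psi(K)\ge C''_\alpha\Lambda$. For large enough $C_\alpha$, this holds with
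$$K=\max\{\Delta_1,\ x_0,\ C_\alpha(S\Lambda^2)^{1/(1-\alpha)}\}.$$
By (8), $\Pr[\mathcal E(8K)]\ge1-\delta/2$. For $X\ge K$ we have $V(X)\le2S^2X^3$ and $X\ge C_\alpha\Lambda$, so (6) holds once $C_\alpha$ is large enough. ∎

## Appendix E: Obtaining the Convergence Rate

**Proof of Lemma 10.** Write $s_i=\sigma_i(X)$ and $G_n=\sum_{t\le n}r_t^2$. Define
$$\nu=\inf\{n:G_n>\Gamma\},\qquad N=\min\{T,\ \nu,\ \rho(X)-1\}.$$
Then $N\ge1$, $\{t\le N\}\in\mathcal F_{t-1}$, and $G_N\le\Gamma+2X\le2\Gamma$. With $v_t=(s_0^2+s_1^2r_t^2)\mathbf 1\{t\le N\}$, it follows that
$$G_N+\sum_tv_t\le Q:=Ts_0^2+2(1+s_1^2)\Gamma.$$

**Step 1: The accumulated noise.** Let $\Xi=\sum_{t\le N}\|\xi_t\|^2$. If $p=\infty$, then $\Xi\le Q$. If $p<\infty$, Hölder's inequality gives
$$\Xi^{p/2}\le Q^{p/2-1}\sum_{t:\,v_t>0}v_t\,\big(\|\xi_t\|^2/v_t\big)^{p/2}.$$
By Assumption 3, $\mathbb E\,\Xi^{p/2}\le Q^{p/2}$. In either case, $\Xi\le k^2Q$ with probability at least $1-\delta/4$.

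**Step 2: The martingale term.** Put $\lambda=1/(4k\sqrt Q)$ and $z_t=-\lambda\langle\nabla_t,\xi_t\rangle\mathbf 1\{t\le N\}$. For all real $z$, we have $e^{z-z^2/2}\le1+z+z^2/2$. Since $\mathbb E_{t-1}z_t=0$, the process
$$\exp\Big(\sum_{t\le n}\big(z_t-\tfrac12z_t^2-\tfrac12\mathbb E_{t-1}z_t^2\big)\Big)$$
is a supermartingale. Using $r_t^2\le2X$ for $t\le N$, we obtain, with probability at least $1-\delta/4$,
$$\sum_tz_t\le\lambda^2X(\Xi+Q)+\log(4/\delta).$$
Let $\mathcal G$ be the intersection of the events from Steps 1 and 2. By (6), $\log(4/\delta)\le X/16$. Thus, on $\mathcal G$,
$$-\sum_{t\le N}\langle\nabla_t,\xi_t\rangle\le\tfrac34Xk\sqrt Q,\qquad b_N\le b_0+\sqrt{G_N}+\sqrt\Xi\le b_0+2k\sqrt Q.\tag{10}$$

**Step 3: The sum of gradients.** Multiply the descent inequality in (2) by $b_t$ and sum by parts. Since $0\le\Delta_t\le X$ for $t\le N$, and $\|g_t\|^2/(2b_t)\le b_t-b_{t-1}$,
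$$\sum_{t\le N}\langle\nabla_t,g_t\rangle\le\sum_{t\le N}b_t(\Delta_t-\Delta_{t+1})+\sum_{t\le N}\frac{\|g_t\|^2}{2b_t}\le(X+1)\,b_N.$$
Together with (10) and $X\ge64$, this gives on $\mathcal G$
$$G_N\le2Xb_0+3Xk\sqrt Q\le2Xb_0+3Xks_0\sqrt T+9k^2(1+s_1^2)X^2+\frac\Gamma2=\Gamma.$$
Hence $\nu>N$.

**Step 4: The height is not exceeded.** By (10) and the last display, $Xb_N\le\Gamma$. Now use $k\le k^2\le4/\delta$, $2s_0\le X+V(X)$ and $2Xs_1^2\le V(X)$ to obtain
$$b_N\le\frac\Gamma X\le\frac{84\,(b_0+X+V(X))}{\delta}\sqrt T.$$
The factor $\sqrt T$ can be omitted if $\sigma_0\equiv0$. In both cases, the hypotheses give $8\log b_N\le X$. On $\mathcal E(X)$, it follows that $\Delta_{N+1}\le X$, so $\rho(X)-1>N$. Therefore $N=T$, which proves both claims. ∎

**Proof of Theorem 3.** By Lemma 9, the chosen $X$ satisfies (6), and $\mathcal E(X)\supseteq\mathcal E(R(\delta))$ has probability at least $1-\delta/2$. Lemma 10 and a union bound give the gap bound and (3) in normalized units. Undoing the normalization gives the stated form.

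For the almost sure claim, apply Lemma 10 with $T_j=2^j$, $\delta_j=j^{-2}$ and $X_j=8\log T_j$. Since $V$ is polynomially bounded, (6) holds for large $j$. By the Borel–Cantelli lemma, almost surely all but finitely many of the resulting events $\mathcal G_j$ occur. By Lemma 9, almost surely $\mathcal E(R)$ holds for some finite $R$, and hence $\mathcal E(X_j)$ holds for all large $j$. Thus $G_{T_j}\le\sqrt{T_j}\,\mathrm{poly}(j)$ for all large $j$. Monotonicity of $G_T$ extends the bound to all large $T$. ∎

## Appendix F: Divergence beyond the Threshold

**Proof of Theorem 4.**

**The oracle.** In all three cases, $H(x)\to\infty$. Fix $\lambda\in(0,1]$. Choose $x_*>0$ so that, for all $x\ge x_*$,
$$\pi(x):=\frac{(1+2\lambda)^m}{H(x)}\le\frac12,\qquad\frac{1+\lambda}{1+2\lambda}H(x)^{1/m}\le H(x)^{1/m}-1.$$
Start at the point $w_1>0$ with $F(w_1)=x_*$. Where $F(w)<x_*$, the oracle returns the exact gradient. Elsewhere it draws a fresh Bernoulli variable $\chi$ with mean $\pi=\pi(F(w))$ and returns
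$$g=\Big(\frac{(1+\lambda)\chi}{\pi}-\lambda\Big)\nabla F(w).$$
The oracle is unbiased, and its noise is $\xi=(1+\lambda)(\chi/\pi-1)\nabla F(w)$. For finite $p\ge2$,
$$\mathbb E|\chi/\pi-1|^p=\pi^{1-p}(1-\pi)\big[(1-\pi)^{p-1}+\pi^{p-1}\big]\le\pi^{1-p}.$$
For $p=\infty$, we have $|\chi/\pi-1|\le1/\pi$. Since $|\nabla F(w)|^2=2LF(w)$, in all cases
$$\|\xi\|_{L^p}\le(1+\lambda)\pi^{-1/m}|\nabla F(w)|\le\big(H(F(w))^{1/m}-1\big)|\nabla F(w)|=\sqrt{V(F(w))}.$$
On this objective, $V(F(w))$ equals the right side of Assumption 3. For the functions $\sigma_0(\cdot),\sigma_1(\cdot)$ derived from (1), it also equals the right side of (1).

**The uphill path.** As long as every $\chi$ equals zero, the iterates follow a deterministic path with increasing gaps. Work in normalized units, and put $c_t=b_t/\lambda$. Along this path, $c_t^2=c_{t-1}^2+2\Delta_t$ and $w_{t+1}=(1+1/c_t)w_t$. Therefore
$$\Delta_{t+1}-\Delta_t=\frac{2\Delta_t}{c_t}\Big(1+\frac1{2c_t}\Big)=(c_t-c_{t-1})\Big(1+\frac{c_{t-1}}{c_t}\Big)\Big(1+\frac1{2c_t}\Big).\tag{11}$$
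Since $\Delta_t\ge\Delta_1>0$, we have $c_t\to\infty$. The last two factors in (11) are bounded, so $\Delta_t=O(c_{t-1})$. It follows that $c_{t-1}/c_t\to1$.

The Stolz–Cesàro theorem applied to (11) now gives $\Delta_t/c_t\to2$. Hence $\Delta_{t+1}-\Delta_t\to4$. In the original units, the gaps $\bar\Delta_t$ along the path satisfy $\bar\Delta_t\sim4L\eta^2t$. The algorithm follows this path up to $w_T$ with probability
$$\prod_{t<T}\big(1-\pi(\bar\Delta_t)\big).\tag{12}$$

**(a)** Take $\lambda=1$. Since $H$ is eventually nondecreasing and $\int^\infty dx/H(x)<\infty$, we have $\sum_t\pi(\bar\Delta_t)<\infty$. Each factor in (12) is at least $1/2$, so the infinite product is positive. On the corresponding event, $|\nabla F(w_t)|$ increases to infinity.

**(b)** Here $\pi(\bar\Delta_t)\sim(1+2\lambda)^m/(4AL\eta^2t)$. Thus (12) equals $T^{-(1+2\lambda)^m/(4AL\eta^2)+o(1)}$. Choose $\lambda$ with $(1+2\lambda)^m<1+\varepsilon$, and note that $\bar\Delta_T\ge3L\eta^2T$ for large $T$.

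**(c)** Take $\lambda=1$. As long as every $\chi$ equals zero, SGD satisfies $w_{t+1}=(1+L\eta_t)w_t$. Along this path, $\log\Delta_t\ge c\,t^{1-s}$ for some $c>0$ and all large $t$. The spike probabilities are $O(\Delta_t^{-\alpha})$, so they are summable. SGD therefore follows this divergent path forever with positive probability. ∎
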